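\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}

\title{Spectral Sparsifiers of Fractional Arboricity $1+\delta$\\ and the Nowhere Dense Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every integer $r\ge2$, we approximate every weighted graph spectrally, within a factor $r^{O(1)}$ independent of its size, by a graph of girth greater than $r$ and fractional arboricity at most $1+1/r$. The approximation has the same vertices but need not be a subgraph. In particular, a forest plus a matching suffices for a constant factor. We also determine which kinds of sparsity such approximations can have: a class of graphs closed under taking subgraphs and attaching leaves approximates every weighted graph within a constant factor if and only if it is somewhere dense.
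\end{abstract}

\section{Introduction}

Let $G$ and $H$ be weighted graphs on a common set $V$ of $n$ vertices, with Laplacians $L_G$ and $L_H$. We call $H$ a \textbf{$\kappa$-approximation} of $G$ if
\begin{equation}\label{eq:approx}
f^TL_Gf\;\le\; f^TL_Hf\;\le\;\kappa\, f^TL_Gf\qquad\text{for all } f\in\mathbb{R}^V.
\end{equation}
Up to scaling, this is the spectral similarity of Spielman and Teng \cite{ST04}. We do not require $H$ to be a subgraph of $G$.

Batson, Spielman, and Srivastava \cite{BSS12} showed that $O(n/\epsilon^2)$ edges suffice for $\kappa=1+\epsilon$, and that about $(1+1/r)n$ edges suffice for $\kappa=O(r^2)$. Graphs of the second kind are called ultrasparsifiers. The bounds of \cite{KMST10,JS21} improve on $r^2$ when $r$ is large enough in terms of $n$. These results count the edges of the whole graph, and they allow small dense subgraphs. Chu, Cohen, Pachocki, and Peng \cite{CCPP18} obtained sparsity in every subgraph. Using the Kadison--Singer theorem \cite{MSS15}, they found $(1+\epsilon)$-approximations that split into $O(1/\epsilon^2)$ forests.

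Bounded arboricity is a weak form of sparsity. How close to a single forest can a constant-factor approximation be? Can it have large girth, or belong to a class of bounded expansion, or to a nowhere dense class? We answer these questions.

Our first result (Theorem \ref{thm:main}) is that every graph has an $r^{O(1)}$-approximation obtained from a multigraph by subdividing each edge exactly $r$ times and then attaching trees. Such a graph has girth greater than $r$, is a forest plus a matching, and has at most $(1+1/r)(|S|-1)$ edges inside every nonempty vertex set $S$. For graphs of this shape a loss of $\Omega(r^2)$ is necessary. We know of no earlier result that gives prescribed girth, or density $1+\delta$ in every subgraph, for all weighted graphs with a loss independent of $n$. Both are impossible for reweighted subgraphs (Remark \ref{rem:subgraph}).

Our second result (Theorem \ref{thm:dichotomy}) shows that nothing essentially sparser works. Let $\cC$ be a class closed under taking subgraphs and attaching leaves. Then $\cC$ contains a constant-factor approximation of every weighted graph if and only if, for some $\rho$, it contains the $\rho$-subdivision of every clique. The best factor is polynomially related to the least such $\rho$. This is the boundary between nowhere dense and somewhere dense classes of Ne\v{s}et\v{r}il and Ossona de Mendez \cite{NO11}, which also governs the tractability of first-order model checking \cite{GKS17}.

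As an application, one graph serves as an ultrasparse preconditioner for all principal submatrices of $L_G$ at once (Section \ref{sec:subsets}).

Our proof begins by reducing $G$ to a forest and a core. This idea comes from the tree decompositions of \cite{ST04} and from $j$-trees \cite{Mad10,CPW21}, and forests of heaviest edges were used for preconditioning in \cite{KM08}. We sparsify the core with the theorem of \cite{CCPP18}. The new step subdivides every core edge without adding vertices. It borrows vertices from the forest, and a root with none to spare passes its edges to other trees.

\section{Preliminaries}

\subsection{Graphs as Quadratic Forms}

Graphs are finite, with positive conductances $c_e$. The graph to be approximated is assumed connected; otherwise treat each component separately. We identify $G$ with the form
\[
G(f)=f^TL_Gf=\sum_{e=uv}c_e\,(f(u)-f(v))^2,
\]
so loops contribute nothing and parallel edges add. We write $A\preceq B$ if $A(f)\le B(f)$ for all $f$. The next two lemmas are standard consequences of the Cauchy--Schwarz inequality.

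\begin{lemma}\label{lem:path}
If $P$ is a path from $u$ to $v$ with at most $k$ edges, each of conductance at least $w$, then $w(f(u)-f(v))^2\le k\,P(f)$.
\end{lemma}

\begin{lemma}\label{lem:move}
Let $A'$ arise from $A$ by moving at most $j\in\{1,2\}$ ends of each edge to other vertices. Let the \textbf{cost} $R(f)$ be the sum of $c_e(f(u)-f(u'))^2$ over all moves of an end of an edge $e$ from $u$ to $u'$. Then $A\preceq(j+1)(A'+R)$ and $A'\preceq(j+1)(A+R)$.
\end{lemma}

\subsection{The Chu--Cohen--Pachocki--Peng Sparsifier}

\begin{theorem}[{\cite[Theorem 3.4 and Lemma 4.2]{CCPP18}}]\label{thm:ccpp}
There is an absolute integer $D\ge1$ with the following property. Every connected weighted graph $G$ has a reweighted subgraph $G'$ with $G/2\preceq G'\preceq 2G$, whose edges can be oriented so that each vertex is the tail of at most $D$ of them.
\end{theorem}

\subsection{Threaded Graphs and Uniform Sparsity}

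\begin{definition}
Let $r\ge2$. A graph is \textbf{$r$-threaded} if it can be built as follows. Start with a nonempty set of \textbf{branch vertices}. Add any number of \textbf{threads}, each of which joins two branch vertices, possibly equal, through exactly $r$ new interior vertices. Then attach new leaves one at a time.
\end{definition}

\begin{lemma}\label{lem:threaded}
Let $H$ be $r$-threaded. Then $H$ has girth greater than $r$, is the union of a forest and a matching, and is bipartite if $r$ is odd. Every subgraph with $v\ge1$ vertices has at most $(1+1/r)(v-1)$ edges; that is, $H$ has fractional arboricity at most $1+1/r$.
\end{lemma}

\begin{proof}
Every cycle is a union of whole threads, and each thread has $r+1$ edges. This gives the claims on girth and parity. From each thread remove one edge between two interior vertices. The removed edges form a matching, and the rest form a forest.

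For the last claim, repeatedly delete vertices of degree at most one from the subgraph. If nothing remains, the subgraph was a forest. Otherwise what remains consists of $h\ge1$ branch vertices and $j$ whole threads. It has $v'=h+jr$ vertices and $j(r+1)\le(1+1/r)(v'-1)$ edges. Each deleted vertex accounts for at most one more edge.
\end{proof}

\subsection{Nowhere Dense Classes}

Let $K_m^{(\rho)}$ be the complete graph $K_m$ with each edge subdivided exactly $\rho$ times.

\begin{definition}
Let $\cC$ be a class of unweighted graphs closed under taking subgraphs. Its \textbf{depth} $\rho(\cC)$ is the least $\rho\ge0$ such that $K_m^{(\rho)}\in\cC$ for every $m$, or $\infty$ if there is no such $\rho$. The class is \textbf{somewhere dense} if $\rho(\cC)<\infty$, and \textbf{nowhere dense} otherwise.
\end{definition}

For classes closed under subgraphs this agrees with the usual definition \cite{NO11}. Classes of bounded degree, classes excluding a topological minor, and classes of bounded expansion are nowhere dense.

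\section{The Main Result}

Fix $r\ge2$ and put
\[
s=2^{D+4}r,\qquad N=D(2r+1)s,\qquad g=2N(D+2),\qquad K=96g.
\]
All four numbers are $O(r^2)$. We write $A\approx B$ if $A\preceq r^cB$ and $B\preceq r^cA$ for an absolute constant $c$. Only a fixed number of these relations will be chained together. By Theorem \ref{thm:ccpp}, we may assume that $G$ is oriented with out-degree at most $D$.

We first replace $G$ by a forest with many long paths leaving its roots, together with a core graph on the roots. We then move one end of each core edge to the tip of such a path.

\subsection{Beads}

Order the edges by decreasing conductance, breaking ties once and for all, and run Kruskal's algorithm. A \textbf{cluster} is any component that appears during the run, including the singletons. A non-singleton cluster $A$ is created by an edge that merges its two \textbf{parts}; let $\lambda(A)$ be the conductance of that edge. Let $\partial(A)$ be the total conductance of the edges leaving $A$.

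Call a cluster $A$ \textbf{tight} if it is a singleton, or if $|A|\le s$ and $\partial(A)\le K\lambda(A)$. The maximal tight clusters partition $V$. We call them \textbf{beads}.

A \textbf{consistent tree} on a cluster $B$ has one edge for each non-singleton cluster $A\subseteq B$. This edge has conductance $\lambda(A)$ and joins any vertex of one part of $A$ to any vertex of the other.

\begin{lemma}\label{lem:arms}
Every bead $B$ has a consistent tree $T_B$ and an \textbf{anchor} $x_B\in B$ with the following property. If $|B|>s/2$, then $T_B$ contains $D+2$ paths that start at $x_B$, are otherwise disjoint, and have $r$ further vertices each.
\end{lemma}

\begin{proof}
Every cluster has a consistent tree that is a path: join the paths of its two parts end to end. Choose clusters $\{x_B\}=A_0\subset A_1\subset\dots\subset A_k=B$, where $A_{i-1}$ is a largest part of $A_i$.

We grow paths out of $x_B$, which we call arms. For $i=1,\dots,k$, lay out $A_i\setminus A_{i-1}$ as a consistent path. Append it to the end of the current arm by an edge of conductance $\lambda(A_i)$. Once an arm has at least $r$ vertices besides $x_B$, it is complete and we start a new arm at $x_B$. The result is a consistent tree.

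Let $n_j$ be the number of vertices placed when the $j$th arm is completed, with $n_0=1$. Each step at most doubles the number of placed vertices, so $n_{j+1}\le2(n_j+r)$. Hence $n_j+2r\le2^j(2r+1)$. If only $j\le D+1$ arms are completed, then $|B|<n_j+r\le s/2$.
\end{proof}

Let $T=\sum_BT_B$. Obtain $G_1$ from the edges of $G$ that join different beads, by moving each end to the anchor of its bead.

\begin{lemma}\label{lem:beads}
$G\approx T+G_1$.
\end{lemma}

\begin{proof}
Fix a bead $B$ and a non-singleton cluster $A\subseteq B$. In both $G[B]$ and $T_B$, any two vertices of $A$ are joined by a path of fewer than $s$ edges of conductance at least $\lambda(A)$. Every edge of $G$ between the two parts of $A$ has conductance at most $\lambda(A)$. The graph $T_B$ has fewer than $s$ edges, and $G[B]$ has at most $Ds$. So Lemma \ref{lem:path} gives
\[
T_B\preceq s^2\,G[B],\qquad G[B]\preceq Ds^2\,T_B.
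\]
For a non-singleton bead, the edges leaving $B$ have total conductance at most $K\lambda(B)$. Moving their ends in $B$ to $x_B$ therefore costs at most $Ks\,T_B$. Now apply Lemma \ref{lem:move}.
\end{proof}

If $V$ is the only bead, then $G\approx T$. A tree is $r$-threaded, so we are done in that case. Assume from now on that there are at least two beads.

\subsection{Hubs}

For a bead $B$, let $e_B$ be the first edge in our order that leaves $B$. Let $w_B$ be its conductance and $p(B)$ the bead at its other end. Every edge leaving $B$ has conductance at most $w_B$, and every edge of $T_B$ has conductance at least $w_B$.

The edge $e_{p(B)}$ either precedes or equals $e_B$. So $w_{p(B)}\ge w_B$, and the only cycles of $p$ are pairs $B,B'$ with $e_B=e_{B'}$. For such a pair, $B\cup B'$ is a cluster with $\lambda(B\cup B')=w_B$, and it is not tight. Hence one member $X$ of the pair satisfies
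\begin{equation}\label{eq:root}
|X|>s/2\qquad\text{or}\qquad\partial(X)>Kw_X/2.
\end{equation}
Declare such a member to be a root. Now $p$ is the parent map of a rooted forest on the beads.

Working from the leaves upward, define
\[
M(B)=\partial(B)+\Big(1+\frac1K\Big)\sum_{B'\text{ non-hub child of }B}M(B'),
\]
and call $B$ a \textbf{hub} if it is a root or if $M(B)>Kw_B/2$. Let $h(B)$ be the first hub in the sequence $B,p(B),p(p(B)),\dots$. The \textbf{territory} of a hub $X$ consists of the beads $B$ with $h(B)=X$. All of them have $w_B\le w_X$. Put
\[
W_X=\sum_{B:\,h(B)=X}\partial(B).
\]
Call $X$ \textbf{busy} if $W_X>Kw_X/3=32g\,w_X$, and \textbf{quiet} otherwise.

\begin{lemma}\label{lem:quiet}
Every quiet hub has more than $s/2$ vertices.
\end{lemma}

\begin{proof}
Sum the definition of $M$ over the territory of $X$. A non-hub bead has $M(B)\le Kw_B/2\le K\partial(B)/2$, so
\[
M(X)=W_X+\frac1K\sum_{B\ne X,\ h(B)=X}M(B)\le\frac32W_X.
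\]
If $X$ is quiet, then $\partial(X)\le M(X)\le Kw_X/2$. Thus $X$ is a root, and \eqref{eq:root} gives the claim.
\end{proof}

Obtain the \textbf{core} $Q$ from $G_1$ by moving every edge end from $x_B$ to $x_{h(B)}$. It is a connected graph on the anchors of the hubs, and $x_X$ has weighted degree at most $W_X$ in it. Write $f_B=f(x_B)$, and let
\[
Z(f)=\sum_{B\text{ non-hub}}w_B\,(f_B-f_{h(B)})^2.
\]

\begin{lemma}\label{lem:hubs}
$G_1\approx Z+Q$.
\end{lemma}

\begin{proof}
The cost of the moves is $R(f)=\sum_B\partial(B)(f_B-f_{h(B)})^2$. Non-hub beads have $w_B\le\partial(B)\le Kw_B/2$, so $Z\preceq R\preceq KZ/2$. By Lemma \ref{lem:move} it suffices to show that $R\preceq K^2G_1$.

Let $\mathcal D(B)$ consist of $B$ and its descendants in the same territory. We claim that for every real $z$,
\[
\sum_{B'\in\mathcal D(B)}\partial(B')(f_{B'}-z)^2\le M(B)(f_B-z)^2+(K+1)\sum_{B'\in\mathcal D(B)\setminus\{B\}}M(B')(f_{B'}-f_{p(B')})^2.
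\]
This follows by induction. Apply the claim to each non-hub child $B'$ of $B$, and use
\[
(f_{B'}-z)^2\le(1+1/K)(f_B-z)^2+(K+1)(f_{B'}-f_B)^2.
\]
Now take $B$ to be a hub and $z=f_B$, and sum over the hubs. For non-hub beads $B'$ we have $M(B')\le Kw_{B'}/2$, and the edges $e_{B'}$ are distinct. Hence $R\preceq\frac12K(K+1)G_1\preceq K^2G_1$.
\end{proof}

\subsection{Legs and Ports}

For each hub $X$, list the other beads of its territory by decreasing $w_B$. Cut the list into consecutive \textbf{batches} of $2r$ beads, of which the last may be incomplete.

Split each complete batch into two runs of $r$ consecutive beads. For a run $B_1,\dots,B_r$, form the path $x_X,x_{B_1},\dots,x_{B_r}$, giving conductance $w_{B_i}$ to the edge that enters $x_{B_i}$. These paths are \textbf{legs} of $X$. Join each bead $B$ of an incomplete batch directly to its hub, by the edge $x_Xx_B$ of conductance $w_B$.

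Let $F$ consist of all these edges together with $T$. It is a spanning forest with one tree per territory.

A quiet hub $X$ has $D+2$ further legs, which we call \textbf{private}. They are the paths in $T_X$ supplied by Lemmas \ref{lem:arms} and \ref{lem:quiet}, and their edges have conductance at least $w_X$. Any two legs are disjoint, except that legs of the same hub share its anchor.

\begin{lemma}\label{lem:forest}
$G\approx F+Q$.
\end{lemma}

\begin{proof}
Let $P$ be the leg formed from a run $B_1,\dots,B_r$, and let $Z_P$ be the sum of the corresponding $r$ terms of $Z$. Conductances do not increase along $P$, so Lemma \ref{lem:path} gives $Z_P\preceq r^2P$. For the same reason,
\[
w_{B_i}(f_{B_i}-f_{B_{i-1}})^2\le2w_{B_i}(f_{B_i}-f_X)^2+2w_{B_{i-1}}(f_{B_{i-1}}-f_X)^2
\]
for $i\ge2$, and so $P\preceq4Z_P$. Thus $F\approx T+Z$. Combine this with Lemmas \ref{lem:beads} and \ref{lem:hubs}.
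\end{proof}

A busy hub may have no legs at all, for instance when its weighted degree comes from many light edges out of other territories. We arrange for it to use legs elsewhere.

A \textbf{port} is a hub or a complete batch. It \textbf{belongs to} the hub in whose territory it lies. Let $e$ be an edge of $G$ joining different beads, and suppose that its tail lies in the territory of $X$. We assign a port to $e$ as follows.
\begin{itemize}
\item If the tail lies in $X$ or in the first batch of $X$, the port of $e$ is the hub $X$. In this case $c_e\le w_X$.
\item If the tail lies in batch $j+1$ of $X$, where $j\ge1$, the port of $e$ is batch $j$. In this case $c_e$ is at most the conductance of every edge on the two legs of that batch.
\end{itemize}
Each port is assigned at most $D(2r+1)s=N$ edges.

For a busy hub $X$, let $I_X$ be the set of edges of $G$ that join different beads and have an end in the territory of $X$. Write $c(I)$ for the total conductance of a set $I$ of edges.

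\begin{lemma}\label{lem:bundles}
For every busy hub $X$ one can choose \textbf{bundles} $I_{X,0},\dots,I_{X,D+1}\subseteq I_X$ such that
\[
c(I_{X,i})\ge\frac{W_X}{4g}\ge8w_X,
\]
and such that each port occurs at most once among all the edges of all the bundles of all the hubs.
\end{lemma}

\begin{proof}
We have $c(I_X)\ge W_X/2$, and each edge of $I_X$ has conductance at most $w_X$. Sort $I_X$ by decreasing conductance and cut it into consecutive stretches of $g$ edges, of which the last may be incomplete. Divide each complete stretch into $D+2$ groups of $2N$ edges.

Form a bipartite multigraph between all groups and all ports. Each edge $e$ in a group gives a link from that group to the port of $e$. Every group has degree $2N$. An edge of $G$ lies in at most two of the sets $I_X$, so every port has degree at most $2N$. By Hall's theorem, we can choose one edge from every group so that the chosen edges have distinct ports.

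For each complete stretch of $I_X$, put its $D+2$ chosen edges into the $D+2$ bundles, one in each. An edge in a stretch has at least $1/g$ times the total conductance of the next stretch. Therefore
\[
c(I_{X,i})\ge\frac{c(I_X)-g\,w_X}{g}\ge\frac{W_X/2-W_X/32}{g}\ge\frac{W_X}{4g}\ge8w_X.\qedhere
\]
\end{proof}

\subsection{Moving the Core onto the Legs}

A \textbf{request} $(X,Y,q)$ stands for an edge of conductance $q$ between the anchors of two hubs $X$ and $Y$, possibly equal. It is \textbf{settled} if it is assigned to a leg of $X$ all of whose edges have conductance at least $q$.

\begin{lemma}\label{lem:settle}
There is a set of settled requests, at most one on each leg, whose edges form a graph $Q''$ with $Q''\approx Q$.
\end{lemma}

\begin{proof}
Apply Theorem \ref{thm:ccpp} to the core. This gives $Q'$ with $Q/2\preceq Q'\preceq2Q$ and out-degree at most $D$. Every edge of $Q'$ at $x_X$ has conductance at most $2W_X$.

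Call the edges in the bundles \textbf{chosen}. For a chosen edge $e$, let $X_e$ be the hub whose bundle contains it, and let $X'_e$ be the hub to which its port belongs. Put
\[
\Delta_e=f_{X_e}-f_{X'_e},\qquad A(f)=\sum_{e\text{ chosen}}c_e\Delta_e^2.
\]
Either $X_e=X'_e$, or $e$ joins their territories. No edge is chosen twice, so $A\preceq Q$. Hence $Q^*=A+Q'/K$ satisfies
\begin{equation}\label{eq:star}
Q/(2K)\preceq Q^*\preceq2Q.
\end{equation}

\emph{Initial requests.} Give every hub $D+2$ \textbf{slots}, numbered $0,\dots,D+1$. We make one request for each edge of $Q^*$.
\begin{itemize}
\item An edge of $Q'$ from $x_X$ to $x_Y$ of conductance $q$ gives the request $(X,Y,q/K)$. These requests occupy distinct slots among slots $1,\dots,D$ of $X$.
\item A chosen edge $e$ gives the request $(X'_e,X_e,c_e)$. If the port of $e$ is a batch, we settle the request on the first leg of that batch. If the port is a hub, the request occupies slot $D+1$ of that hub.
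\end{itemize}

\emph{Forwarding.} A request $(X,Y,q)$ in slot $i$ of $X$ is processed as follows.
\begin{itemize}
\item If $X$ is quiet, assign the request to the private leg reserved for slot $i$.
\item If $X$ is busy, replace it by the requests $(X'_e,Y,q_e)$ for $e\in I_{X,i}$, where $q_e=q\,c_e/c(I_{X,i})$. If the port of $e$ is a batch, assign the new request to the second leg of that batch. If the port is a hub, put the new request in slot $0$ of that hub.
\end{itemize}

Consider the directed graph on slots that records which slot can forward to which. By Lemma \ref{lem:bundles}, each slot $0$ has in-degree at most one. All other slots, including every initially occupied slot, have in-degree zero. The part of this graph reachable from the initially occupied slots is therefore a disjoint union of out-trees. So the process ends, and no slot, leg, or chosen edge is used by two requests. Here a chosen edge is used when a request is forwarded along it.

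\emph{Conductances.} An initial request in slot $i$ of $X$ has $q\le\max(2W_X/K,\,w_X)$. If $X$ is quiet, this is at most $w_X$. If $X$ is busy, it is at most $c(I_{X,i})/8$, by Lemma \ref{lem:bundles} and $K=96g$.

We claim that if the $j$th forwarding of a request is along $e$, then
\begin{equation}\label{eq:decay}
q_e\le8^{-j}c_e.
\end{equation}
The case $j=1$ has just been shown. Suppose that \eqref{eq:decay} holds and that the port of $e$ is a busy hub $X'$. Then $q_e\le8^{-j}w_{X'}\le8^{-j-1}c(I_{X',0})$, which gives the claim for the next forwarding.

In particular, a request forwarded to a quiet hub $X'$ has conductance at most $w_{X'}$. One forwarded along $e$ to a batch has conductance at most $c_e$. So every request assigned to a leg is settled.

\emph{Energy.} The graph $Q''$ of settled requests arises from $Q^*$ by splitting edges into parallel edges and moving one end of each. A piece that was forwarded along $e_1,\dots,e_k$ has its end displaced in value by $\sum_j\Delta_{e_j}$, and
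\[
\Big(\sum_{j=1}^k\Delta_{e_j}\Big)^2\le\sum_{j=1}^k2^j\Delta_{e_j}^2.
\]
The pieces that pass through a used edge $e$ have total conductance $q_e$, and they all do so at the same step $j(e)$. By \eqref{eq:decay}, the cost $R$ of the moves satisfies
\[
R(f)\le\sum_{e\text{ used}}2^{j(e)}q_e\Delta_e^2\le\frac14A(f)\le\frac14Q^*(f).
\]
Lemma \ref{lem:move} now gives $Q^*\preceq2Q''+Q^*/2$ and $Q''\preceq\frac52Q^*$. Thus $Q^*/4\preceq Q''\preceq\frac52Q^*$, and \eqref{eq:star} completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every integer $r\ge2$, every connected weighted graph has an $r$-threaded $r^C$-approximation on the same vertex set.
\end{theorem}

\begin{proof}
For each settled request $(X,Y,q)$, add to $F$ an edge of conductance $q$ from the tip of its leg to $x_Y$. Call the resulting graph $H$.

The new edges arise from $Q''$ by moving one end of each edge from $x_X$ to the tip of a leg. The legs are edge-disjoint paths of $F$, so by Lemma \ref{lem:path} these moves cost at most $rF$. Lemmas \ref{lem:move}, \ref{lem:settle}, and \ref{lem:forest} give
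\[
H\approx F+Q''\approx F+Q\approx G.
\]
Scaling $H$ yields \eqref{eq:approx}.

Take the anchors of the hubs as branch vertices. Each used leg, together with its new edge, is a thread with exactly $r$ interior vertices. In each tree of $F$, the hub's anchor and its used legs form a subtree. The rest of that tree can therefore be added one leaf at a time. So $H$ is $r$-threaded.
\end{proof}

\begin{corollary}
For every $r\ge2$, every weighted graph has an $r^{O(1)}$-approximation on the same vertices that is bipartite, has girth greater than $r$, has fractional arboricity at most $1+1/r$, and is the union of a forest and a matching.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} and Lemma \ref{lem:threaded} with whichever of $r$ and $r+1$ is odd.
\end{proof}

The dependence on $r$ cannot be better than polynomial.

\begin{theorem}\label{thm:lower}
If $n\ge r^2$, then every $r$-threaded $\kappa$-approximation $H$ of $K_n$ has $\kappa=\Omega(r^2)$.
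\end{theorem}

\begin{proof}
Give $K_n$ conductances $1/n$. Then $K_n(f)=\sum_v(f(v)-\bar f)^2$, where $\bar f$ is the mean of $f$. Testing \eqref{eq:approx} on the indicator of a vertex shows that every weighted degree of $H$ is at most $\kappa$.

Suppose that $H$ has a thread with interior vertices $v_1,\dots,v_r$. Let $f=\min(i,r+1-i)$ on $v_i$ and on the trees attached to it, and let $f=0$ elsewhere. Then $H(f)\le(r+1)\kappa$, while $K_n(f)=\Omega(r^3)$.

Otherwise $H$ is a tree. Deleting a centroid leaves components of size at most $n/2$, and some union $S$ of them has $n/4\le|S|\le3n/4$. Then $3n/16\le K_n(\one_S)\le H(\one_S)\le\kappa$.
\end{proof}

\begin{remark}\label{rem:subgraph}
Edges outside $G$ are necessary. Let $H$ be a reweighted subgraph of $K_{2,t}$ that is a $\kappa$-approximation of it. Suppose that $k$ of the $t$ middle vertices keep both of their edges. Take a cut that separates the other two vertices and puts each middle vertex of degree one on the side of its neighbor. This cut has value $t$ in $K_{2,t}$ and at most $2\kappa k$ in $H$. So $k\ge t/(2\kappa)$. For fixed $\kappa$ and large $t$, the graph $H$ has girth four and fractional arboricity close to $2$.
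\end{remark}

\section{Applications to Sparse Graph Classes}

\begin{definition}
The \textbf{distortion} $\kappa(\cC)$ of a class $\cC$ is the infimum of the numbers $\kappa$ such that every connected weighted graph has a $\kappa$-approximation whose underlying graph lies in $\cC$. It is $\infty$ if there is no such $\kappa$.
\end{definition}

We first show that shallow subdivisions of cliques survive spectral approximation.

\begin{lemma}\label{lem:survive}
For every $\kappa\ge1$ and every $m$, there is a connected unweighted graph $G$ such that every $\kappa$-approximation of $G$ contains $K_m^{(\rho)}$ as a subgraph for some $\rho\le641\kappa^2$.
\end{lemma}

\begin{proof}
Put $\ell=\lceil4\kappa\rceil$ and $b=\lceil2\kappa\rceil+1$. Let $G=K_t^{(2\ell-1)}$, with $t$ large in terms of $\kappa$ and $m$, and call its $t$ original vertices \emph{terminals}. Let $H$ be a $\kappa$-approximation of $G$. Every non-terminal has weighted degree at most $2\kappa$ in $H$.

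For a terminal $a$, let $V_a$ consist of $a$ and the interiors of the $t-1$ paths of $G$ at $a$. We claim that at least $\frac34(t-1)$ of the midpoints of these paths can be joined to $a$ by paths in $H[V_a]$, with every non-terminal lying on at most $b$ of them.

Consider the following flow network. A source has an arc of capacity $1$ to each of the $t-1$ midpoints. Each vertex of $V_a\setminus\{a\}$ has capacity $b$, the edges of $H[V_a]$ have infinite capacity, and $a$ is the sink. A finite cut removes some source arcs and a set $U$ of vertices. Let $P$ be the set of midpoints whose arcs are not removed. The capacity of the cut is $t-1-|P|+b|U|$.

Let $S$ be the set of vertices reachable from $P\setminus U$ in $H[V_a]-U$. Then $a\notin S$. Let $\varphi$ equal $1$ from $a$ up to each of the $t-1$ midpoints, fall linearly to $0$ along the remaining halves of these paths, and vanish elsewhere. Then $G(\varphi)=(t-1)/\ell$. Put $f=\varphi\one_S$.

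For each midpoint in $P\setminus U$, the function $f$ takes only the values $0$ and $1$ on the half-path from $a$ to that midpoint, and it changes along the way. So $G(f)\ge|P|-|U|$. Every edge of $H$ that leaves $S$ ends either in $U$ or outside $V_a$, where $\varphi=0$. Therefore
\[
|P|-|U|\le H(f)\le H(\varphi)+2\kappa|U|\le\frac{t-1}{4}+2\kappa|U|.
\]
Hence every cut has capacity at least $\frac34(t-1)$. An integral maximum flow proves the claim.

For at least half of the pairs $\{a,a'\}$ of terminals, the midpoint between them is now joined to both $a$ and $a'$. For each such pair, select a path from $a$ to $a'$ in the union of these two paths. Its interior vertices are non-terminals. Each non-terminal belongs to exactly two of the sets $V_a$, so it lies on at most $2b$ selected paths.

There are fewer than $2\ell\binom t2$ non-terminals, so the selected paths have at most $4b\ell\binom t2$ interior vertices in total. At least $\frac14\binom t2$ of them therefore have at most $16b\ell$ interior vertices. Each of these short paths shares an interior vertex with at most $32b^2\ell$ others. By greedy selection and the pigeonhole principle, we obtain $\gamma t^2$ internally disjoint paths that all have the same number $j\le16b\ell$ of interior vertices. Here $\gamma>0$ depends only on $\kappa$.

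Their endpoints define a simple graph with $t$ vertices and $\gamma t^2$ edges. For large $t$, the K\H{o}v\'ari--S\'os--Tur\'an theorem \cite{KST54} gives a copy of $K_{m,\binom m2}$ in this graph, and hence a copy of $K_m^{(1)}$. So $H$ contains $K_m^{(2j+1)}$. Finally, $b\le4\kappa$ and $\ell\le5\kappa$ give $2j+1\le641\kappa^2$.
\end{proof}

\begin{theorem}\label{thm:dichotomy}
Let $\cC$ be a class of graphs closed under taking subgraphs and attaching leaves. Then $\kappa(\cC)<\infty$ if and only if $\cC$ is somewhere dense. In that case
\[
\sqrt{\rho(\cC)/641}\;\le\;\kappa(\cC)\;\le\;(3\rho(\cC)+2)^C,
\]
where $C$ is the constant of Theorem \ref{thm:main}.
\end{theorem}

\begin{proof}
Suppose that $\rho=\rho(\cC)$ is finite, and apply Theorem \ref{thm:main} with $r=3\rho+2$. Every thread has $3(\rho+1)$ edges, so two of its interior vertices cut it into three paths with $\rho$ interior vertices each. Subdividing each edge of a multigraph twice produces a simple graph, even when there are loops. The branch vertices and threads thus form the $\rho$-subdivision of a simple graph, which lies in $\cC$. Attaching the leaves keeps it in $\cC$.

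Conversely, let $\kappa>\kappa(\cC)$ be finite. By Lemma \ref{lem:survive}, for each $m$ the class contains $K_m^{(\rho)}$ for some $\rho\le641\kappa^2$. One value of $\rho$ occurs for infinitely many $m$. By closure under subgraphs it works for all $m$, so $\rho(\cC)\le641\kappa^2$.
\end{proof}

The second half of the proof does not use closure under attaching leaves, which gives the following.

\begin{corollary}
No nowhere dense class contains constant-factor spectral approximations of all unweighted graphs. In particular, bounded arboricity in Theorem \ref{thm:ccpp} cannot be strengthened to bounded expansion, even if edges outside $G$ are allowed.
\end{corollary}

\section{Applications to Small Subsets of Vertices}\label{sec:subsets}

In \cite{CCPP18}, uniform sparsity gives fast estimates of the boundary of a small set $S$. Density $1+1/r$ gives a similar local guarantee for preconditioning. Write $L[S,S]$ for the principal submatrix of $L$ on $S$.

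\begin{corollary}
Let $H$ be the graph of Theorem \ref{thm:main}, given with its threads and preprocessed in linear time. For every $S\subsetneq V$,
\[
L_G[S,S]\preceq L_H[S,S]\preceq r^C\,L_G[S,S].
\]
Given $S$, we can reduce $L_H[S,S]$ by exact Gaussian elimination, in $O(|S|)$ time, to a system with at most $2|S|/r$ unknowns and at most $3|S|/r$ edges.
\end{corollary}

\begin{proof}
The inequalities are \eqref{eq:approx} for vectors supported on $S$. Since $H$ is a forest plus a matching, we can orient it with out-degree at most two. As in \cite{CCPP18}, store the out-edges and the weighted degrees. The entries of $L_H[S,S]$ can then be listed in $O(|S|)$ time.

By Lemma \ref{lem:threaded}, applied to each component, $H[S]$ has cycle rank $\mu\le|S|/r$. Repeatedly eliminate a vertex with at most two incident edges, keeping parallel edges separate and absorbing loops into the diagonal. Each elimination takes constant time and does not increase the cycle rank. The remaining multigraph has minimum degree at least three, so it has at most $2\mu$ vertices and $3\mu$ edges.
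\end{proof}

\section{Final Note}

Closure under attaching leaves cannot be dropped from Theorem \ref{thm:dichotomy}. Take the unweighted $K_n$, and attach to each vertex a twin by an edge of conductance greater than $\kappa n$. In any $\kappa$-approximation $H$, the edges leaving a pair of twins have total conductance less than $\kappa n$, so each pair is adjacent. If $H$ is a subgraph of some $K_m^{(1)}$, then exactly $n$ of its vertices are subdividing vertices, and so it has at most $2n$ edges. Contracting the twins gives a $\kappa$-approximation of $K_n$ with at most $n$ edges. Deleting two suitable vertices from it leaves components of size at most $n/2$, and the last argument in the proof of Theorem \ref{thm:lower} gives $\kappa=\Omega(n)$. Thus the subgraphs of $1$-subdivided cliques form a somewhere dense class of infinite distortion.

We have not determined the best exponent in Theorem \ref{thm:main}. Our proof gives a large one, and Theorem \ref{thm:lower} shows that it is at least $2$. The theorem is also stated only as an existence result. Apart from two uses of Theorem \ref{thm:ccpp}, the construction consists of sorting, bipartite matching, and forest traversals. Recent polynomial-time algorithms for Kadison--Singer partitions \cite{JSS26} are the natural way to implement those two steps, but we make no claim here about the resulting running time.

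\end{document}
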